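\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,epigraph}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\Exp}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\title{Optimally Silent Committees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A committee must enact or block a policy. Its members can research the policy at a cost, and a lobbyist designs evidence to get it enacted. With two states and uniformly posterior separable costs, Akkar (2025) shows that a suitable dictatorship dominates every simultaneous voting mechanism in lobbyist-preferred equilibrium. Under the same selection, I allow sequential and mediated protocols, finitely many good and bad states, and arbitrary repeatable tests whose costs are continuous in beliefs. The \emph{silence procedure}, which enacts the policy unless someone objects during an open-ended review, minimises both kinds of error and every member's research cost. This holds if the lobbyist can send private signals. With public signals, it holds for costs that are concave in beliefs, and in Akkar's setting. With two states, a dictatorship does equally well. With five states, it can happen that no finite protocol does.
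\end{abstract}

\newpage

\section{Introduction}

\epigraph{\textit{Qui tacet consentire videtur.}}{\emph{Liber Sextus} (1298)\footnotemark}
\footnotetext{``Whoever keeps silent is taken to consent.''}

\noindent A proposal can be bad in many ways. A drug may be ineffective, toxic, or impossible to manufacture safely, and the expert who would detect one of these flaws may miss the others. This is a reason to decide by committee. But the members of a committee must spend effort to find flaws, and the sponsor of the proposal chooses his evidence with their effort in mind. Which rules of procedure protect the committee best?

\citet{akkar} answers this question when there is only one way for a policy to be bad, research costs are uniformly posterior separable, and members vote once and simultaneously. He calls a mechanism \emph{dominant} if, in the lobbyist-preferred equilibrium, it minimises all of the following at once:
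\begin{enumerate}[itemsep=-1pt]
\item each member's expected spending on research,
\item the probability of blocking a good policy,
\item the probability of enacting a bad one.
\end{enumerate}
His main theorem is that the dictatorship of the most-demanding member is dominant.

That answer does not survive a second kind of flaw. The lobbyist can then pool good policies with whichever bad ones the dictator cannot detect. Does a dominant procedure still exist, once the committee may also deliberate, vote in sequence, or use a mediator?

Theorem \ref{thm:main} shows that it does. Under the \emph{silence procedure}, each member may object at any of the dates $1,2,\dots$, and the policy is enacted if nobody ever does. The theorem covers any finite set of states, provided members agree on which are good, and any menu of repeatable tests with costs continuous in beliefs. Waiting is free. If the lobbyist can only speak in public, the theorem also needs a convexity condition. This condition holds for fixed-price tests, for mutual information costs, and in Akkar's model. The argument has three steps.

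\medskip
\noindent 1) Under any protocol, the lobbyist succeeds if he satisfies every member.
\medskip

Say that a member \emph{consents} at a belief if, deciding alone, she would be willing to enact the policy without research. Suppose that everyone consents and that her colleagues do no research. Nothing they say is then informative. Whatever she can achieve within the protocol she could have achieved alone, so she has no reason to resist enactment.

\medskip
\noindent 2) Under the silence procedure, he succeeds only if every member ends up satisfied.
\medskip

In a simultaneous vote, a member may skip an investigation because a colleague is likely to block the policy anyway. The lobbyist can exploit this. Under the silence procedure, she can wait. Once the silence has lasted long enough, she is nearly sure that no colleague will object, and her problem is nearly a dictator's. As there is no last date, this is true of all members at once.

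\medskip
\noindent 3) The lobbyist's best way to satisfy everyone involves no research and loses no good policy.
\medskip

He can supply for free whatever members would have learnt. He also never gains by withholding a good policy. So the protocol that enacts least often is also the one that enacts the fewest bad policies.

\subsection*{Contribution and Literature}

The closest paper is \citet{akkar}. The question, the dominance criterion and the equilibrium selection are his. Steps 1 and 3 extend his argument. Step 2 is new, and replaces his use of a single threshold belief to rank members. Relative to his theorem, I obtain the following.
\begin{enumerate}[itemsep=0pt]
\item Dominance holds with any finite number of states, for general research technologies, and against dynamic protocols, under the conditions above (Theorem \ref{thm:main}). The same anonymous protocol works for every such committee. Its designer need not know the prior, the payoffs or the costs, whereas appointing the right dictator requires knowing who is most demanding.
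\item I determine exactly when a dictatorship is dominant (Proposition \ref{prop:dict}). In Akkar's setting, his dictatorship dominates sequential protocols too. This answers a question that he leaves open.
\item The open end is needed. In a five-state example the silence procedure makes no errors, every finite voting mechanism enacts nearly all bad policies, and no finite protocol is dominant (Proposition \ref{prop:finite}).
\item The equilibrium selection is needed too. Akkar raises the possibility that members encourage one another to do research at beliefs where no dictator would. I construct such an equilibrium in his model, and it strictly outperforms his dictatorship (Proposition \ref{prop:selection}).
\end{enumerate}

The lobbyist commits to an experiment as in \citet{kg}. For a single receiver with uniformly posterior separable costs, \citet{mm} show that a sender may confine himself to beliefs at which the receiver learns nothing more. My consent sets are their non-learning regions for the action ``enact''. Building a member's research out of a sequence of primitive tests follows \citet{bz}. \citet{ac} and \citet{bg} study the persuasion of voters who cannot do research, and show how unanimity can protect them. In my setting a one-shot unanimity vote can fail badly, and the silence procedure restores this protection.

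\citet{ct} study a sponsor who chooses which members may investigate his project. \citet{ls} study costly persuasion of receivers who can verify a binary state and then act individually. \citet{gs} and \citet{clsy} study sequential information gathering by committees with no lobbyist. Finally, the absence of a last mover resembles the integer games of implementation theory \citep{maskin}, whose use \citet{jackson} criticises. Proposition \ref{prop:finite} shows that some unbounded feature is unavoidable here.

\subsection*{Outline}

Section \ref{sec:model} sets out the model. Section \ref{sec:silence} bounds what the lobbyist can obtain from the silence procedure. Section \ref{sec:dominant} proves Theorem \ref{thm:main} and compares the procedure with dictatorships and with finite protocols. Section \ref{sec:discussion} examines the assumptions.

\section{The Model}\label{sec:model}

There are $N\geq2$ members, $m_1,\dots,m_N$, and a lobbyist. The state $\omega$ is drawn from a full-support common prior $p$ on a finite set $\Omega$, which is partitioned into nonempty sets $G$ and $B$ of \emph{good} and \emph{bad} states. Enactment pays $m_i$ the amount $u_i(\omega)$, where $u_i\geq0$ on $G$ and $u_i\leq0$ on $B$. Blocking pays zero. The lobbyist maximises the probability of enactment. Nobody discounts. I treat beliefs as vectors, and write $|x|=\sum_\omega x(\omega)$ for $x\in\mathbb{R}_+^\Omega$.

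The lobbyist moves first. At no cost, he publicly commits to an \emph{experiment}, which draws one signal for each member from a joint distribution that depends on the state. In the \emph{public regime}, all members must receive the same signal. In the \emph{private regime}, there is no restriction.

Member $m_i$ has an arbitrary set $E_i$ of \emph{tests}. A test has finitely many results, whose probabilities depend on the state. Running test $e$ when her belief about the state is $q$ costs her $C_i(e,q)\in[0,\infty)$, and $C_i(e,\cdot)$ is continuous. Tests stay available after use, and results are independent given the state. Only she observes her tests and their results. Three examples are useful.
\begin{itemize}[itemsep=0pt]
\item \emph{Fixed prices}: $C_i(e,q)$ does not depend on $q$.
\item \emph{Uniformly posterior separable (UPS) costs}: all tests are available, and $C_i(e,q)=\Exp c_i(q')-c_i(q)$, where $q'$ is the posterior and $c_i$ is continuous and convex.
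\item \emph{Mutual information costs}: the UPS case $c_i(q)=\lambda_i\sum_\omega q(\omega)\log q(\omega)$, with $\lambda_i>0$.
\end{itemize}

The committee decides through a \emph{protocol}, which has a finite or infinite sequence of dates $t=1,2,\dots$ and a random seed that is independent of everything else. At each date, every member may run finitely many tests, choosing each in the light of earlier results. She then sends a message from a given set, and receives private \emph{feedback}. Feedback is a function of the seed and of all messages sent so far. The decision is a function of the seed and of all messages ever sent. All functions and strategies are measurable, and members may randomise. A protocol is \emph{finite} if it has finitely many dates, messages and feedback values. This definition accommodates open debate, sequential ballots and confidential mediators.

A \emph{script} for a member is a pure strategy that runs no tests and chooses messages from past feedback alone. Let $D(\sigma)$ be the probability of enactment under a profile of scripts $\sigma$. Like Akkar, I require that the committee be able to reach either decision: there are profiles with $D(\overline\sigma)=1$ and $D(\underline\sigma)=0$.

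A \emph{voting mechanism} is a protocol with one date. The \emph{$m_i$-dictatorship} is the voting mechanism in which $m_i$ announces the decision. By \emph{Akkar's setting} I mean two states, UPS costs and the public regime.

Given a protocol and an experiment, a \emph{continuation equilibrium} is a Bayes--Nash equilibrium of the members' game. Its \emph{outcome} is the vector
\[
x(\omega)=\Prob(\text{the state is $\omega$ and the policy is enacted}),\qquad 0\leq x\leq p .
\]
A lobbyist-preferred equilibrium, or just an \emph{equilibrium}, is an experiment together with a continuation equilibrium that maximise $|x|$ among all such pairs. Section \ref{sec:discussion} adds sequential rationality.

\subsection*{Dominant Protocols}

Fix the regime. A protocol is \emph{dominant} if it has an equilibrium that, relative to every equilibrium of every protocol,
\begin{enumerate}[label=\roman*.,itemsep=-1pt]
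\item enacts a bad policy no more often,
\item blocks a good policy no more often, and
\item costs each member no more in expected research.
\end{enumerate}
If each member's loss is the same in all bad states, as it is with two states, then every member weakly prefers this equilibrium to all the others.

\section{The Silence Procedure}\label{sec:silence}

\begin{defn}
In the \emph{silence procedure}, each member either objects or stays silent at each date $t=1,2,\dots$. The only feedback is whether anyone has objected so far. The policy is enacted if and only if nobody ever objects.
\end{defn}

The procedure need not take forever: date $t$ may fall at calendar time $1-1/t$. It has a continuation equilibrium after every experiment, since nobody can change the decision if all members object at once.

To describe its outcomes, consider a member who decides alone. A \emph{plan} $\rho$ is a finite tree of her tests with a decision at each leaf. Enacting at once and blocking at once are both plans. Let $w_i(\rho,q)$ be her expected payoff from $\rho$ at belief $q$, net of costs, and let $W_i(q)=\sup_\rho w_i(\rho,q)$.

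\begin{defn}
The \emph{consent set} of $m_i$ is $K_i=\{q: W_i(q)=u_i\cdot q\}$. Her \emph{consent cone} $A_i\subseteq\mathbb{R}_+^\Omega$ is the set of finite nonnegative combinations of elements of $K_i$.
\end{defn}

\begin{lem}\label{lem:consent}
\leavevmode
\begin{enumerate}[itemsep=0pt]
\item Each $w_i(\rho,\cdot)$ is continuous. The set $K_i$ is compact and contains every belief supported on $G$. The cone $A_i$ is closed.
\item If $C_i(e,\cdot)$ is concave for every $e\in E_i$, then $K_i$ is convex.
\item Suppose there are two states, and identify a belief with the probability of the good one. If $m_i$ has UPS costs, then $K_i$ is an interval $[\bar q_i,1]$.
\end{enumerate}
\end{lem}

Part 2 covers fixed prices. It also covers mutual information, which is concave in the prior. The number $\bar q_i$ in part 3 is Akkar's upper threshold of persuasion.

\begin{proof}
1. Take a node of $\rho$ at which test $e$ is run, and let $\ell(\omega)$ be the probability of reaching it in state $\omega$. The expected cost incurred there is $|y|\,C_i(e,y/|y|)$, where $y(\omega)=\ell(\omega)q(\omega)$, or zero if $y=0$. This is continuous in $y$, because $C_i(e,\cdot)$ is continuous and bounded. The payoff from the decision is linear in $q$. Hence $w_i(\rho,\cdot)$ is continuous, and
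\begin{equation}\label{eq:K}
K_i=\bigcap_\rho\{q: w_i(\rho,q)\leq u_i\cdot q\}
\end{equation}
is compact. At a belief supported on $G$, nothing beats enacting at once. Finally, $A_i$ is the cone over a compact convex subset of the simplex, so it is closed.

2. If $C_i(e,\cdot)$ is concave, so is $y\mapsto|y|\,C_i(e,y/|y|)$. Then $w_i(\rho,\cdot)$ is convex, and so is each set in \eqref{eq:K}.

3. Write $u(s)$ for the expected payoff from enacting at belief $s$, which is nondecreasing. Let $r\in K_i$, so that $u(r)\geq0$. Suppose that some plan strictly beats enactment at $r'>r$. UPS costs telescope along a plan. By Jensen's inequality, the single test that reveals only the plan's decision therefore does at least as well as the plan. Let $a$ and $b$ be its posteriors upon blocking and enacting. A strict gain requires $u(a)<0$, so $a<r<r'<b$. The gain from splitting a belief $s\in[a,b]$ into $a$ and $b$, and blocking at $a$, is
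\[
h(s)=c_i(s)-\frac{b-s}{b-a}\,\bigl[u(a)+c_i(a)\bigr]-\frac{s-a}{b-a}\,c_i(b).
\]
This function is convex, with $h(r)\leq0$ and $h(b)=0$. So $h(r')\leq0$, a contradiction.
\end{proof}

The next lemma is the key step. It holds in both regimes and uses no equilibrium selection.

\begin{lem}\label{lem:silence}
After any experiment, the outcome of any continuation equilibrium
\begin{enumerate}[itemsep=-1pt]
\item of the $m_i$-dictatorship lies in $A_i$;
\item of the silence procedure lies in $A:=\bigcap_{i=1}^N A_i$.
\end{enumerate}
\end{lem}

A dictator never enacts outside her consent set, since she could profitably take one more look. Under the silence procedure, that look may be wasted because a colleague objects later. However, the probability that the first objection comes at or after date $t$ tends to zero, whatever the strategies. A member who looks late enough therefore gains almost as much as a dictator would.

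\begin{proof}
Fix $i$. By Lemma \ref{lem:consent}, each belief outside $K_i$ has a relatively open neighbourhood $U$, a plan $\rho$ and a margin $\gamma>0$ such that
\begin{equation}\label{eq:margin}
w_i(\rho,q)\geq u_i\cdot q+\gamma\qquad\text{for all }q\in U.
\end{equation}
Countably many such neighbourhoods cover the complement of $K_i$. In both protocols $m_i$ can guarantee herself zero, so her expected research cost in a continuation equilibrium is finite.

1. Let $S$ be the event of enactment and $q$ the dictator's belief when she announces the decision. If $S\cap\{q\in U\}$ had positive probability, she would gain by first carrying out $\rho$ on this event and announcing its decision instead. Hence $q\in K_i$ almost surely on $S$, and $x=\Exp[q\one_S]\in A_i$.

2. Let $\mathcal F_t$ be $m_i$'s information at the start of date $t$, and $q_t$ her belief given $\mathcal F_t$. Let $S_t\in\mathcal F_t$ be the event that nobody objects before date $t$. These events decrease to the event $S$ of enactment. By martingale convergence, $q_t\to q_\infty$ almost surely, where $q_\infty$ is her belief given $\mathcal F_\infty=\sigma(\bigcup_t\mathcal F_t)$. Since $S\in\mathcal F_\infty$, we have $x=\Exp[q_\infty\one_S]$. It suffices to show that $q_\infty\in K_i$ almost surely on $S$.

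Suppose not. Then $\pi:=\Prob(S\cap\{q_\infty\in U\})>0$ for some $(U,\rho,\gamma)$ satisfying \eqref{eq:margin}. Put $H_t=S_t\cap\{q_t\in U\}\in\mathcal F_t$. As $U$ is open, Fatou's lemma gives $\liminf_t\Prob(H_t)\geq\pi$.

Consider the following deviation. On $H_t$, member $m_i$ carries out $\rho$ at date $t$. She objects if $\rho$ says to block, and otherwise stays silent for ever. She runs no further tests. Before date $t$, and off $H_t$, she follows her equilibrium strategy.

Couple the deviation with equilibrium play by using the same state, the same signals, the same play before $t$, and the same random draws for the other members. The others learn of $m_i$'s behaviour only through an objection. On $S$, therefore, they never object as long as she does not. Let $I$ indicate that $\rho$ says to enact, let $\kappa$ be the realised cost of $\rho$, and let $M=\max_\omega|u_i(\omega)|$. On $H_t\cap S$, the deviation enacts the policy exactly when $I=1$. Leaving out costs sunk before $t$, the contribution of $H_t$ to her payoff under the deviation is thus at least
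\[
\Exp\bigl[\one_{H_t}(u_i(\omega)I-\kappa)\bigr]-M\Prob(S_t\setminus S)
\;\geq\;\Exp\bigl[\one_{H_t}u_i(\omega)\bigr]+\gamma\Prob(H_t)-M\Prob(S_t\setminus S),
\]
where the inequality follows by conditioning on $\mathcal F_t$ and applying \eqref{eq:margin}. Costs are nonnegative, so the corresponding contribution in equilibrium is at most
\[
\Exp\bigl[\one_{H_t\cap S}\,u_i(\omega)\bigr]\;\leq\;\Exp\bigl[\one_{H_t}u_i(\omega)\bigr]+M\Prob(S_t\setminus S).
\]
The deviation gains at least $\gamma\Prob(H_t)-2M\Prob(S_t\setminus S)$. Since $\Prob(S_t\setminus S)\to0$, this is positive for large $t$, a contradiction. So $x\in A_i$, and $i$ was arbitrary.
\end{proof}

\section{A Dominant Protocol}\label{sec:dominant}

By Lemma \ref{lem:silence}, the silence procedure holds the lobbyist to at most
\[
V:=\max\{|x| : 0\leq x\leq p,\ x\in A\}.
\]
The maximum exists because $A$ is closed. Under the following assumption, no protocol holds him to less.

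\begin{ass}\label{ass}
The regime is private, or every consent set $K_i$ is convex.
\end{ass}

By Lemma \ref{lem:consent}, Assumption \ref{ass} holds in Akkar's setting, and whenever costs are concave in beliefs.

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{ass} holds.
\begin{enumerate}[itemsep=0pt]
\item The silence procedure is a dominant protocol. It has an equilibrium in which nobody does research, every good policy is enacted, and the probability that the policy is bad and enacted is $V-p(G)$.
\item Take any experiment and any continuation equilibrium of the silence procedure. Every protocol has an experiment and a continuation equilibrium with the same probability of enactment in each bad state.
\end{enumerate}
\end{thm}

Part 2 says that any pattern of wrongful enactments that is possible under the silence procedure is possible under every protocol. However one weighs the bad states, the silence procedure therefore minimises the worst-case harm from bad policies, where the worst case ranges over all experiments and all continuation equilibria.

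Both parts follow once we show that the outcomes permitted by Lemma \ref{lem:silence}, topped up with all good policies, are available to the lobbyist everywhere.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The following claim extends Claim 1 of \citet{akkar}.

\begin{claim}\label{claim}
Let $x\in A$ satisfy $x\leq p$, with equality on $G$. Under any protocol, there are an experiment and a continuation equilibrium with outcome $x$ in which nobody does research.
\end{claim}

\begin{proof}
For each $i$, write $x=\sum_k x_i^k$ as a finite sum of nonzero, nonnegative vectors with $x_i^k/|x_i^k|\in K_i$. If $K_i$ is convex, use a single term. In state $\omega$, the lobbyist publicly announces ``support'' with probability $x(\omega)/p(\omega)$, and ``withdraw'' otherwise. After ``support'', he sends each $m_i$ the index $k$ with probability $x_i^k(\omega)/x(\omega)$, independently across members given $\omega$. Her belief is then $x_i^k/|x_i^k|\in K_i$. By Assumption \ref{ass}, this experiment is feasible.

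Let members follow $\overline\sigma$ after ``support'' and $\underline\sigma$ after ``withdraw''. The outcome is $x$. After ``withdraw'' the state is bad, so no member can improve on her payoff of zero.

After ``support'', let $m_i$ hold the belief $q\in K_i$ and consider any deviation. Her colleagues follow scripts, so her feedback is a function of the seed and her own messages. Her belief about the state thus changes only through her test results. Condition on the seed and on her private randomisation, which are independent of the state. Her deviation becomes a possibly infinite tree of tests, and the decision becomes a function of their results.

Let $q_n$ be her belief after the first $n$ tests and $\kappa_n$ their total cost, both held constant if she runs no more tests. Let $q_\infty$ and $\kappa_\infty$ be the limits. Her expected payoff is at most
\[
\Exp\bigl[\max\{0,u_i\cdot q_\infty\}-\kappa_\infty\bigr]
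=\lim_{n}\Exp\bigl[\max\{0,u_i\cdot q_n\}-\kappa_n\bigr]\leq W_i(q)=u_i\cdot q .
\]
The first equality uses bounded and monotone convergence. The inequality holds because stopping after $n$ tests and deciding optimally is a plan. Her script earns $u_i\cdot q$, so the deviation is unprofitable.
\end{proof}

By Lemma \ref{lem:consent}, the convex cone $A$ contains every nonnegative vector supported on $G$. Thus, if $x\in A$ and $x\leq p$, raising $x$ to $p$ on $G$ leaves it in $A$. Together with Lemma \ref{lem:silence} and Claim \ref{claim}, this proves part 2.

For the same reason, a maximiser $x^*$ in the definition of $V$ equals $p$ on $G$. By Claim \ref{claim}, the silence procedure can produce $x^*$ without research. By Lemma \ref{lem:silence} the lobbyist can do no better, so this is an equilibrium. It blocks no good policy and costs members nothing. By Claim \ref{claim} again, any equilibrium of any protocol enacts with probability at least $V$. Good states contribute at most $p(G)$ to this, so bad states contribute at least $V-p(G)$. This proves part 1.
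\end{proof}

Theorem \ref{thm:main} also tells us when one member suffices. Let $V_i=\max\{|x|:0\leq x\leq p,\ x\in A_i\}$, and note that $V_i\geq V$.

\begin{prop}\label{prop:dict}
Under Assumption \ref{ass}, the $m_i$-dictatorship is a dominant protocol if and only if $V_i=V$. Such a member exists in each of the following cases.
\begin{enumerate}[itemsep=0pt]
\item There are two states. Any member with the highest $\bar q_i:=\min K_i$ will do.
\item All members have mutual information costs, and the states can be ordered so that every $u_i$ is nondecreasing.
\end{enumerate}
\end{prop}

In Akkar's setting, case 1 is his main theorem, with the comparison widened from voting mechanisms to all protocols.

\begin{proof}
The dictator's colleagues cannot affect the decision, so they are content to do no research. The proof of Theorem \ref{thm:main}, with $A_i$ in place of $A$, shows that her dictatorship has an equilibrium without research that enacts all good policies and has total enactment probability $V_i$. If $V_i=V$, this equilibrium ties with the silence procedure on all three criteria. If $V_i>V$, every equilibrium of the dictatorship enacts bad policies strictly more often.

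In case 1, the convex hull of $K_i$ is $[\bar q_i,1]$. The cones are therefore nested, and $A$ is the cone of a member with the highest $\bar q_i$.

In case 2, a plan is equivalent to a single test because costs telescope. By \citet[Proposition 1]{cdl}, choosing one action $a$ for sure is optimal at $q$ under mutual information costs if and only if $\sum_\omega q(\omega)e^{(v(b,\omega)-v(a,\omega))/\lambda}\leq1$ for every action $b$, where $v$ is the payoff and $\lambda$ the cost parameter. Hence
\[
A_i=\{x\geq0: z_i\cdot x\geq0\},\qquad z_i(\omega)=1-e^{-u_i(\omega)/\lambda_i},
\]
and every $z_i$ is nondecreasing. For $s\in[0,1]$, let $x^s\leq p$ be the vector of mass $s$ that fills the highest states first. It maximises every $z_i\cdot x$ subject to $0\leq x\leq p$ and $|x|=s$. If $s\leq V_i$, scaling down a maximiser for $V_i$ gives such a vector in $A_i$, so $z_i\cdot x^s\geq0$. For $s=\min_iV_i$ we obtain $x^s\in A$. Thus $V=\min_iV_i$.
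\end{proof}

Three states are enough to defeat every dictatorship. Take two members, one good state and two bad states $b_1,b_2$, with all payoffs from enactment nonzero. Suppose that $m_i$'s only test reveals for free whether the state is $b_i$. Then $K_i$ gives no weight to $b_i$, but allows a little weight on the other bad state. So $V=p(G)<V_i$ for both members.

Could a more elaborate vote, or a long but finite deliberation, always replace the silence procedure? The next result says no.

\begin{prop}\label{prop:finite}
For every $\varepsilon\in(0,1/5)$, there is a committee with two members, five states and costs linear in beliefs such that, in either regime:
\begin{enumerate}[itemsep=0pt]
\item every equilibrium of the silence procedure enacts all good policies and no bad ones;
\item every equilibrium of every finite voting mechanism enacts a bad policy with probability at least $1-5\varepsilon$;
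\item every equilibrium of every finite protocol enacts a bad policy with positive probability.
\end{enumerate}
In particular, no finite protocol is dominant for this committee.
\end{prop}

In the example, each member wants to investigate only after learning that her colleague has no objection. Avoiding all errors then requires each of them to have the last word, which a finite protocol cannot arrange.

\begin{proof}
Throughout, $\{i,j\}=\{1,2\}$. There is one good state $g$, and four bad states $b_1,b_2,f_1,f_2$. Let
\begin{gather*}
p(g)=p(f_1)=p(f_2)=\varepsilon,\qquad p(b_1)=p(b_2)=(1-3\varepsilon)/2,\\
u_i(g)=2/\varepsilon,\qquad u_i(b_i)=u_i(f_1)=u_i(f_2)=-1,\qquad u_i(b_j)=0 .
\end{gather*}
Member $m_i$ has two tests. A free \emph{check} reveals whether $\omega=f_i$. An \emph{audit} reveals whether $\omega=b_i$ and costs $q(f_j)/\varepsilon$. In expectation, this is the same as paying $1/\varepsilon$ for an audit in state $f_j$ and nothing in other states. So it is without loss for her to run the check at the outset, and to audit at most once.

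\medskip
1. If $q\in K_i$, then $q(f_i)=0$, or else she would gain by checking. Also $q(b_i)\leq q(f_j)/\varepsilon$, or else she would gain by auditing. These linear conditions pass to $A_i$. Every vector in $A$ is therefore supported on $g$, and $V=p(g)$. Now apply Lemma \ref{lem:silence} and Theorem \ref{thm:main}.

\medskip
2. Let the lobbyist reveal nothing. Consider the finitely many pure profiles in which both members check and neither audits. Such a profile enacts with the same probability $a$ in states $g$, $b_1$ and $b_2$, and with some probability $a_k$ in state $f_k$. Both members receive
\[
(2-p(b_1))\,a-\varepsilon(a_1+a_2).
\]
Choose a profile that maximises this common payoff. Comparing it with $\overline\sigma$ gives $(2-p(b_1))(1-a)\leq2\varepsilon$, so $a\geq1-2\varepsilon$.

No deviation without an audit is profitable. An audit after a positive check is useless. An audit after a negative check costs $p(f_j)/\varepsilon=1$ ex ante. Relative to skipping it and voting as if it had been negative, it gains at most $p(b_i)<1$. So the profile is a continuation equilibrium. It enacts with probability at least $(1-2\varepsilon)^2\geq1-4\varepsilon$, and hence so does every equilibrium. The good state accounts for at most $\varepsilon$ of this.

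\medskip
3. Fix a finite protocol. It suffices to find a public experiment and a continuation equilibrium that enact with probability greater than $p(g)$. Suppose that there are none.

There are finitely many scripts. For scripts $\sigma$ of $m_i$ and $\phi$ of $m_j$, write $D(\sigma,\phi)$ for the enactment probability, and define
\[
Y(\sigma)=\{\phi:D(\sigma,\phi)=1\},\qquad d(\sigma)=\min_\phi D(\sigma,\phi),\qquad Z(\sigma)=\{\phi:D(\sigma,\phi)=d(\sigma)\}.
\]
When $f_i$ has been ruled out, a pure strategy of $m_i$ is a triple $(\sigma,\tau,\hat\sigma)$. Here $\tau$ is the date of her audit, possibly $\infty$, and whether $\tau=t$ depends only on her feedback before date $t$. She follows the script $\hat\sigma$ in state $b_i$, and the script $\sigma$ in all other states. The two scripts agree before date $\tau$. There are finitely many triples.

\medskip
\emph{Step 1. For each script $\sigma^0$ of $m_i$ with $Y(\sigma^0)\neq\emptyset$, there is a triple $(\sigma,\tau,\hat\sigma)$ with $Y(\sigma)\supseteq Y(\sigma^0)$ such that, for every script $\phi$ of $m_j$,}
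\begin{align}
D(\sigma,\phi)=1&\implies D(\hat\sigma,\phi)=0,\label{eq:veto}\\
D(\sigma,\phi)=0&\implies \tau=\infty\text{ almost surely under }(\sigma,\phi).\label{eq:wait}
\end{align}

Among scripts $\sigma'$ with $Y(\sigma')\supseteq Y(\sigma^0)$, choose $\sigma^*$ first to maximise the size of $Y(\sigma')$, then to minimise $d(\sigma')$, and then to maximise the size of $Z(\sigma')$. Write $Y$, $d$ and $Z$ for its values.

Take a small $\eta>0$. The lobbyist announces ``support'' with joint probability $p(g)$ in state $g$, $\eta$ in state $f_j$, $\eta^2$ in state $b_i$, and zero elsewhere. Otherwise he withdraws, the state is known to be bad, and members follow $\underline\sigma$. After ``support'', $m_j$ runs her check. She follows a uniformly random script from $Y$ if it is negative, and from $Z$ if it is positive. The contribution of ``support'' to $m_i$'s payoff from a triple is
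\[
2\Exp_{\phi\in Y}D(\sigma,\phi)
-\eta\Exp_{\phi\in Z}\Bigl[D(\sigma,\phi)+\varepsilon^{-1}\Prob_{\sigma,\phi}(\tau<\infty)\Bigr]
-\eta^2\Exp_{\phi\in Y}D(\hat\sigma,\phi).
\]
Let $(\sigma,\tau,\hat\sigma)$ be a best reply. For $\eta$ small enough, it maximises the first expectation and, subject to that, minimises the second. Following $\sigma^*$ without auditing makes these two expectations equal to $1$ and $d$.

It follows that $Y(\sigma)\supseteq Y$. By the choice of $\sigma^*$, we have $Y(\sigma)=Y$ and $d(\sigma)\geq d$. The second expectation is at most $d$, so every $\phi\in Z$ has $D(\sigma,\phi)=d$ and $\Prob_{\sigma,\phi}(\tau<\infty)=0$. Hence $d(\sigma)=d$ and $Z(\sigma)\supseteq Z$. By the choice of $\sigma^*$ again, $Z(\sigma)=Z$.

Member $m_j$ is also best replying. She obtains sure enactment in state $g$, and the lowest enactment probability available against $\sigma$ in state $f_j$. She is indifferent in state $b_i$, and she pays nothing. We therefore have a continuation equilibrium that surely enacts in state $g$. By supposition, it never enacts in $f_j$ or $b_i$. So $d=0$, and $D(\hat\sigma,\phi)=0$ for all $\phi\in Y$. This gives \eqref{eq:veto} and \eqref{eq:wait}.

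\medskip
\emph{Step 2. A contradiction.} Apply Step 1 to $\overline\sigma_1$, obtaining $(\sigma_1,\tau_1,\hat\sigma_1)$. Then $\overline\sigma_2\in Y(\sigma_1)$, that is, $\sigma_1\in Y(\overline\sigma_2)$. Apply Step 1 to $\overline\sigma_2$, obtaining $(\sigma_2,\tau_2,\hat\sigma_2)$ with $\sigma_1\in Y(\sigma_2)$. Thus $D(\sigma_1,\sigma_2)=1$, and \eqref{eq:veto} gives $D(\hat\sigma_1,\sigma_2)=D(\sigma_1,\hat\sigma_2)=0$.

Evaluate $\tau_1$ and $\tau_2$ along the play of $(\sigma_1,\sigma_2)$, as functions of the seed. On $\{\tau_i=\infty\}$, replacing $\sigma_i$ with $\hat\sigma_i$ changes nothing. As this replacement almost surely reverses the decision, both dates are almost surely finite. So for some labelling, $\tau_i\leq\tau_j<\infty$ with positive probability. On this event, replacing $\sigma_j$ with $\hat\sigma_j$ changes no message or feedback before date $\tau_j$, and $m_i$ still audits at $\tau_i$. Since $D(\sigma_i,\hat\sigma_j)=0$, this contradicts \eqref{eq:wait}.
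\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection*{The Research Technology}

Lemma \ref{lem:silence} requires that a member can always take another look. It does not cover evidence that expires, or tests that can be used only once. In Akkar's setting repeatability is no restriction, since a sequence of tests costs the same as one combined test.

Akkar also allows experiments with infinitely many results. With UPS costs, this changes nothing. By telescoping and Jensen's inequality, a member deciding alone does at least as well with the binary test that reveals only her eventual decision. The consent sets and the bound in Claim \ref{claim} are thus unaffected, and the proof of Lemma \ref{lem:silence} places no restriction on the tests used in equilibrium.\footnote{With two states and a strict loss in the bad state, $c_i$ may also jump at the endpoints. Each $w_i(\rho,\cdot)$ is still continuous on $(0,1)$, blocking at once gives \eqref{eq:margin} near $0$, and $1\in K_i$. So $K_i$ is closed and \eqref{eq:margin} holds, which is all that continuity was used for.}

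\subsection*{Sequential Rationality}

Akkar works with perfect Bayesian equilibria. Lemma \ref{lem:silence} holds for all Bayes--Nash equilibria, so it survives any refinement. Only Claim \ref{claim} needs attention. What a member does after secretly deviating to a test affects nobody else's incentives. It can be set to a best reply whenever one exists, as it does in Akkar's mechanisms. So call a continuation equilibrium \emph{sequentially rational} if each member acts optimally at every history that does not follow a deviation in her own research.

\begin{prop}\label{prop:seq}
For voting mechanisms, finite protocols and the silence procedure, the continuation equilibrium in Claim \ref{claim} can be chosen to be sequentially rational, with each member believing at every history that the others have done no research and that their messages reveal nothing about the state. Hence Theorem \ref{thm:main} and Proposition \ref{prop:dict} hold under this refinement within this class of protocols.
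\end{prop}

\begin{proof}
In a voting mechanism there are no further histories to check. In the silence procedure, let members always stay silent after ``support'' and always object after ``withdraw''. After ``support'', every history without an objection poses the same problem as date 1. At all other histories a member cannot affect the decision.

Now take a finite protocol. Its seed selects among finitely many feedback and decision rules, so we may take the seed to be finite. Consider the finite game without tests in which every member's payoff is the probability of enactment. For large $n$, maximise this payoff over behaviour profiles that put probability at least $1/n$ on each message. A limit point of the maximisers enacts surely. It is a perfect equilibrium \citep{selten}, and hence part of a sequential equilibrium \citep{kw}. Use its strategies and beliefs after ``support''.

Let $d(h)\in[0,1]$ be the enactment probability that $m_i$ expects at her information set $h$ in this game. At the end of play, let $d$ be the indicator of enactment. Under any deviation, consider $d(h)W_i(q)$ minus her accumulated research cost, where $q$ is her current belief. A message cannot raise its expectation, because it cannot raise the expectation of $d$, and $W_i\geq0$. A test cannot raise it either, because $\Exp W_i(q')-W_i(q)\leq C_i(e,q)$ and $0\leq d\leq1$. At the end of play, it is at least her conditional expected payoff, because $W_i(q)\geq u_i\cdot q$. As $dW_i$ is bounded and costs only accumulate, no deviation starting from $h$ and $q\in K_i$ yields more than $d(h)W_i(q)=d(h)\,u_i\cdot q$. This is her payoff from conforming.

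After ``withdraw'', use the same construction with the probability of blocking as the common payoff. At every history, conforming then minimises the probability of enactment in each state, at no cost. This is optimal because the state is bad.
\end{proof}

Part 3 of Proposition \ref{prop:finite} is proved for Bayes--Nash continuation play, and I do not claim it under this refinement.

\subsection*{Equilibrium Selection}

Dominance compares the equilibria that the lobbyist likes best. It does not say that the silence procedure does well in all continuation equilibria: if everyone objects at once, good policies are lost. Nor does it say that other protocols do badly in all of theirs. \citet{akkar} suggests that members might sustain one another's research, by analogy with the encouragement effect of \citet{bh}, and leaves such equilibria for future work. They exist, and they can reverse the ranking.

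\begin{prop}\label{prop:selection}
In Akkar's setting, let the prior be $1/2$. Let two members have payoffs $1$ and $-1$ in the good and bad states, and $c_i(q)=\frac98q^2$. In equilibrium, the silence procedure and both dictatorships enact a bad policy with probability $1/34$. Yet the voting mechanism that enacts when at least one member votes yes has a perfect Bayesian equilibrium, not preferred by the lobbyist, with no errors and no research on the equilibrium path.
\end{prop}

\begin{proof}
Let $r$ be the public belief after the lobbyist's experiment. Suppose that a member's colleague votes no with probability $\alpha$ in the good state and $\beta$ in the bad state. At posterior $q$, voting yes rather than no gains her $\alpha q-\beta(1-q)$. Terms affine in $q$ do not affect her choice of research. So a distribution of posteriors with mean $r$ is optimal if, for some $z$,
\begin{equation}\label{eq:cert}
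\max\{0,\ \alpha q-\beta(1-q)\}\leq\tfrac98(q-z)^2\qquad\text{for all }q\in[0,1],
\end{equation}
with equality on its support. I also use
\begin{equation}\label{eq:square}
\max\{0,\ 2(s-\tfrac49)\}\leq\tfrac98s^2,\qquad\text{with equality exactly at }s\in\{0,\tfrac89\}.
\end{equation}
A dictator has $\alpha=\beta=1$. Taking $z=1/18$ shows that she splits any $r\in(1/18,17/18)$ into the two endpoints, and strictly prefers this to no research. Thus $\bar q_i=17/18$ and $V=9/17$, so $V-p(G)=1/34$.

I now give, for each $r$, a continuation equilibrium of the stated mechanism that enacts with probability at most $r$. At posteriors that are not reached, members vote optimally.

If $r\leq1/18$, both vote no without research. Then \eqref{eq:cert} holds with $z=r$, by \eqref{eq:square}. If $r=1$, both vote yes.

If $1/18<r<1/2$, then $m_2$ votes no without research and $m_1$ behaves as a dictator. The policy is enacted with probability $\frac98(r-\frac1{18})\leq r$. Member $m_2$ faces $\alpha+\beta\leq2$ and
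\[
\frac{\beta}{\alpha+\beta}=\frac{17r}{1+16r}\geq r+\frac49 .
\]
The inequality holds because its left side is concave in $r$, with equality at $1/18$ and $1/2$. Her gain from voting yes is thus at most $\max\{0,2(q-r-\frac49)\}$, and \eqref{eq:cert} holds with $z=r$.

If $1/2\leq r<1$, let $z\in[1/3,1)$ solve $\frac98(1-z)^3/z=(1-r)/r$. Then
\[
\frac{z(1-r)}{(1-z)r}=\tfrac98(1-z)^2<1,
\]
so $z<r$. Each member splits $r$ into $z$ and $1$, and votes yes only at $1$. This gives $\beta=1$ and $\alpha=\frac98(1-z)^2$, and
\[
\tfrac98(q-z)^2-\alpha q+(1-q)=\tfrac98(1-q)\bigl(1-q+z^2-\tfrac19\bigr)\geq0 .
\]
So \eqref{eq:cert} holds, with equality at $z$ and $1$, and the prescribed votes are optimal. Only good policies are enacted, so the probability of enactment is at most $r$.

Against these continuation equilibria, no experiment gives the lobbyist more than $1/2$. Full revelation gives him exactly $1/2$, and leads to neither errors nor research.
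\end{proof}

At beliefs $r\in[17/18,1)$, both members do research although neither would alone. This is not a failure to coordinate on enactment. Either of them could enact the policy on her own by voting yes, and the last display shows that she strictly prefers to investigate first.

\begin{thebibliography}{99}

\bibitem[Akkar(2025)]{akkar} Akkar, D. C. (2025). Optimally dictatorial committees. arXiv:2507.21699.

\bibitem[Alonso and C\^amara(2016)]{ac} Alonso, R. and O. C\^amara (2016). Persuading voters. \emph{American Economic Review} 106(11), 3590--3605.

\bibitem[Bardhi and Guo(2018)]{bg} Bardhi, A. and Y. Guo (2018). Modes of persuasion toward unanimous consent. \emph{Theoretical Economics} 13(3), 1111--1149.

\bibitem[Bloedel and Zhong(2020)]{bz} Bloedel, A. W. and W. Zhong (2020). The cost of optimally acquired information. Working paper.

\bibitem[Bolton and Harris(1999)]{bh} Bolton, P. and C. Harris (1999). Strategic experimentation. \emph{Econometrica} 67(2), 349--374.

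\bibitem[Caillaud and Tirole(2007)]{ct} Caillaud, B. and J. Tirole (2007). Consensus building: How to persuade a group. \emph{American Economic Review} 97(5), 1877--1900.

\bibitem[Caplin et al.(2019)]{cdl} Caplin, A., M. Dean and J. Leahy (2019). Rational inattention, optimal consideration sets, and stochastic choice. \emph{Review of Economic Studies} 86(3), 1061--1094.

\bibitem[Chan et al.(2018)]{clsy} Chan, J., A. Lizzeri, W. Suen and L. Yariv (2018). Deliberating collective decisions. \emph{Review of Economic Studies} 85(2), 929--963.

\bibitem[Gershkov and Szentes(2009)]{gs} Gershkov, A. and B. Szentes (2009). Optimal voting schemes with costly information acquisition. \emph{Journal of Economic Theory} 144(1), 36--68.

\bibitem[Jackson(1992)]{jackson} Jackson, M. O. (1992). Implementation in undominated strategies: A look at bounded mechanisms. \emph{Review of Economic Studies} 59(4), 757--775.

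\bibitem[Kamenica and Gentzkow(2011)]{kg} Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101(6), 2590--2615.

\bibitem[Kreps and Wilson(1982)]{kw} Kreps, D. M. and R. Wilson (1982). Sequential equilibria. \emph{Econometrica} 50(4), 863--894.

\bibitem[Lukyanov and Safaryan(2026)]{ls} Lukyanov, G. and S. Safaryan (2026). Persuasion under the threat of verification. arXiv:2508.19682, version of October 2026.

\bibitem[Maskin(1999)]{maskin} Maskin, E. (1999). Nash equilibrium and welfare optimality. \emph{Review of Economic Studies} 66(1), 23--38.

\bibitem[Matyskov\'a and Montes(2023)]{mm} Matyskov\'a, L. and A. Montes (2023). Bayesian persuasion with costly information acquisition. \emph{Journal of Economic Theory} 211, 105678.

\bibitem[Selten(1975)]{selten} Selten, R. (1975). Reexamination of the perfectness concept for equilibrium points in extensive games. \emph{International Journal of Game Theory} 4(1), 25--55.

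\end{thebibliography}

\end{document}
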